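\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propmain}{Proposition}
\newtheorem{main}[propmain]{Theorem}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{}
\numberwithin{equation}{section}

\newcommand{\opt}{\mathrm{opt}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}

\title[Cleaning your room without knowing your habits]{How often should you clean your room if you don't know your habits?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the search with cleanup problem of Martin and Shankar, with complete memory and numbered shelves, when nothing is known about the order in which objects will be used. Any rule that cleans up at a fixed pile size loses, compared with hindsight, a factor which grows with the number $n$ of objects. We prove that the best factor a deterministic rule can guarantee tends to an explicit constant $\rho=2.5819\ldots$ as $n\to\infty$, and we give a rule attaining this limit.
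\end{abstract}

\maketitle

\section*{Introduction}

Imagine that you own $n$ books and keep them in alphabetical order. Finding one on the shelves takes about $\log_2 n$ steps, and so does returning it. So you leave it on your desk, where a pile forms. At first this saves time, since a book you need again is close at hand. But the pile is unsorted, and finding one of $j$ books in it takes $(j+1)/2$ steps on average. Sooner or later you must put the whole pile back.

This model is due to Martin and Shankar \cite{MS}. They suppose the books are wanted independently and uniformly at random, and ask how large the pile should be allowed to get. In the version they study most closely, they prove that the best size is less than $4\log_2(n+1)$ and conjecture that it is about $3\log_2 n$.

Few people use their books this way. One takes out a dozen, reads just one of them for a month, and then may or may not go back to the others. This suggests a different question. Is there a way of deciding when to clean that works well \emph{whatever} you turn out to need? If so, how close can it come to the schedule you would have chosen in hindsight?

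We answer this for deterministic rules and large $n$, in the same version of the model. Section \ref{setup} gives the definitions and precise statements. In Section \ref{hindsight} we bound the hindsight cost from below by a quantity you can keep track of as you go. We also show there that watching the size of the pile loses an unbounded factor, while counting how often you search the pile loses a factor of at most about $2.618$, the square of the golden ratio. The counting rule is nearly optimal, but one can do better than this bound. Section \ref{upper} gives a rule whose factor is asymptotically $\rho=2.5819\ldots$, and Section \ref{lower} shows, by way of a delay differential equation, that $\rho$ cannot be lowered. In Section \ref{iid} we return to independent searches, now with an unknown distribution, and find the sharp constant $1+1/\sqrt2$ for a related comparison.

The practical advice is to ignore how the room looks, and to clean it once you have rummaged through the pile about $2.5\log_2 n$ times.

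The main symbols are collected in Appendix \ref{app}.

\section{General Setup}\label{setup}

\subsection{The Problem}\label{problem}\hfill

Let $\mathbf X$ be a set of $n$ objects. We use model $\mathcal M_4$ of \cite{MS} (complete memory, numbered shelves), with the averaged costs adopted in \cite[Section 5]{MS}. Thus taking an object from the sorted list, or putting it back, takes
\[ b(n)=\Big(1+\frac1n\Big)\log_2(n+1)-1 \]
steps, and finding an object in a pile of size $j$ takes $(j+1)/2$ steps.

Let $\chi=(\chi_1,\dots,\chi_\ell)$ be any sequence in $\mathbf X$. A \emph{plan} for $\chi$ is a sequence $\cP$ of sets with
\[ \cP_1=\cP_{\ell+1}=\emptyset,\qquad \cP_{t+1}\subseteq\cP_t\cup\{\chi_t\}. \]
Here $\cP_t$ is the pile just before the $t$-th search. That search is a \emph{pile search} if $\chi_t\in\cP_t$, and a \emph{list search} otherwise. The plan is \emph{full} if each $\cP_{t+1}$ is either $\cP_t\cup\{\chi_t\}$ or $\emptyset$; in the latter case it \emph{cleans up} after search $t$. Full plans are the ones allowed in \cite{MS}, whereas a general plan may make partial cleanups.

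Every object taken out is eventually put back, so we may charge for both trips at once. We also count half-steps, to avoid fractions. Put
\[ K=4b(n), \]
so that $K\ge4$ and $K\sim4\log_2n$. Then
\[ \text{a list search costs } K,\qquad\text{a pile search costs } |\cP_t|+1, \]
and the cost $F(\cP)$ of a plan is the sum of the costs of its searches. Let $F_\opt(\chi)$ be the least cost of a full plan and $F^*_\opt(\chi)\le F_\opt(\chi)$ the least cost of any plan.

A \emph{rule} $R$ decides after each search whether to clean up, as a deterministic function of the searches so far. It is not told $\ell$, and the last cleanup is forced on it. Write $F_R(\chi)$ for the cost of the resulting full plan. The \emph{competitive ratio} $r(R)$, in the sense of Sleator and Tarjan \cite{ST}, is the infimum of those $r$ for which $F_R(\chi)-rF_\opt(\chi)$ is bounded above over all $\chi$.

\medskip\noindent
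{\bf Problem.} Determine $r_\opt(n)=\inf_R r(R)$ for large $n$.
\medskip

The closest earlier work we know falls into two groups. In the first, stored items pay rent and may be discarded one at a time \cite{KY,LS}. With unlimited space, each item is then a separate instance of ski rental \cite{KMRS}, and ratio $2$ is achievable \cite[Corollary 3.2]{KY}. In the second, everything is discarded at once for a fixed price. This is the acknowledgment problem, where the optimal deterministic ratio is again $2$ \cite{DGS}; see \cite{Sch} for a recent refinement. Jia et al.\ \cite{Jia} let the price vary, in a model where one is told which items have become useless, and obtain a ratio depending on how much it varies.

In our problem everything is discarded at once, and the real price of doing so is that some of the objects will have to be fetched again. One learns this price only afterwards. We have not found this problem treated before.

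\subsection{Overview}\label{overview}\hfill

The rules considered in \cite{MS} are not competitive as $n$ grows.

\begin{propmain}\label{size}
Let $1\le m\le n$, and let $R$ clean up whenever the pile has $m$ objects. Then $r(R)\ge\max\{m/2,\sqrt{b(n)}\}$.
\end{propmain}

An equally simple rule is competitive, even against partial cleanups. Let $\phi=(1+\sqrt5)/2$.

\begin{propmain}\label{golden}
Let $R$ clean up after every $\lceil K/\phi\rceil$-th pile search. For all $n$ and $\chi$,
\[ F_R(\chi)\le\Big(1+\frac1K\Big)\phi^2\,F^*_\opt(\chi). \]
\end{propmain}

To describe the optimal constant, for $2<r<\phi^2$ put
\begin{equation}\label{Delta}
x=\frac1{r-1},\qquad \kappa=1+x-\frac1x,\qquad \Delta(r)=(1+x)\log(1+x)-1+\kappa-\kappa\log\kappa,
\end{equation}
with natural logarithms. We will often use that $rx=1+x$. As $r$ increases from $2$ to $\phi^2$, the number $x$ decreases from $1$ to $1/\phi$, and $\kappa$ decreases from $1$ to $0$. Hence $\Delta$ decreases strictly from $2\log2$ to $\phi\log\phi-1<0$. Let $\rho=2.5819\ldots$ be its unique zero.

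\begin{main}[Propositions \ref{ub} and \ref{lb}]\label{mainthm}
We have
\[ \lim_{n\to\infty}r_\opt(n)=\rho. \]
Moreover, for every $n$ there is an explicit rule $R$ with $F_R(\chi)\le(1+\frac1K)\rho\,F^*_\opt(\chi)$ for all $\chi$.
\end{main}

The lower bound is proved against full plans and the upper bound against all plans. So the limit is the same whether or not the competitor with hindsight may make partial cleanups.

Lastly, suppose the $\chi_t$ are independent with distribution $\mu$, and put
\[ f_\opt(\mu)=\min_{Q\subseteq\mathbf X}\big[K(1-\mu(Q))+(|Q|+1)\mu(Q)\big]. \]
This is the least long-run expected cost per search for someone who knows $\mu$ and may make partial cleanups, but cannot see the future. Indeed, the bracket is the expected cost of a search when the pile is $Q$. One attains the minimum by keeping out the objects of a minimizing $Q$ and returning all others at once.

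\begin{main}\label{iidthm}
Let the $\chi_t$ be independent with distribution $\mu$.
\begin{enumerate}
\item Let $L=\lceil\sqrt2K\rceil$. Let $R$ clean up after searches $L,2L,3L,\dots$, and also whenever the pile has more than $K-1$ objects. For all $n$ and $\mu$,
\[ \limsup_{\ell\to\infty}\frac{E[F_R(\chi)]}{\ell}\le\Big(1+\frac1{\sqrt2}\Big)f_\opt(\mu). \]
\item There are distributions $\mu=\mu_n$ such that, as $n\to\infty$,
\[ \liminf_{\ell\to\infty}\frac{E[F_\opt(\chi)]}{\ell}\ge\Big(1+\frac1{\sqrt2}-o(1)\Big)f_\opt(\mu_n). \]
\end{enumerate}
\end{main}

Thus the constant in (1) is forced by cleaning all at once. In the worst case, neither knowing $\mu$ nor knowing the future would improve it.

\section{Hindsight costs}\label{hindsight}

\subsection{Cycles and credit}\label{cycles}\hfill

Fix $\chi$ and a full plan $\cP$. The cleanups of $\cP$ cut $\{1,\dots,\ell\}$ into intervals, which we call \emph{cycles}. Since a second plan will appear shortly, we reserve the word \emph{rummage} for a pile search of $\cP$ and the word \emph{entry} for a list search of $\cP$. So the entries are the first uses of objects within cycles.

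For an entry, let $s$ and $w$ be the numbers of rummages in its cycle before it and after it. If there are $h$ rummages in all, then
\begin{equation}\label{cost}
F(\cP)=h+\sum_{\text{entries}}(K+w).
\end{equation}
For $0\le a\le1$, put
\[ c_a(s,w)=\min\{s,(1-a)K\}+\min\{w,aK\}. \]
The \emph{credit} of an entry is $c_a(s,w)$, except in the last cycle, where it is $c_a(s,\infty)$.

The idea is to split the cost $K$ into $(1-a)K$ for taking an object out and $aK$ for returning it. Any competitor either takes our object out when we do, or has it lying in the pile during the $s$ earlier rummages. Likewise the competitor either returns it in this cycle, or has it lying there during the $w$ later ones. Some care is needed, because a rummage for us need not be a pile search for the competitor.

\subsection{Optimal plans}\hfill

\begin{lemma}\label{tidy}
There is a plan $\cQ$ of cost $F^*_\opt(\chi)$ such that, for all $t$,
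\begin{enumerate}
\item each object of $\cQ_t$ is used at some time $t'\ge t$, and stays in the pile until then;
\item $|\cQ_t|+1\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a plan of least cost, and subject to this with $\sum_t|\cQ_t|$ least. An object violating (1) could be put back right after its preceding use, which shrinks some piles and raises no cost. So (1) holds.

Suppose $|\cQ_t|+1>K$, and let $t'\ge t$ be the first time an object of $\cQ_t$ is used. By (1) we have $\cQ_{t'}\supseteq\cQ_t$, so search $t'$ costs more than $K$. Putting $\chi_{t'}$ back after its preceding use would then lower the cost.
\end{proof}

\begin{prop}\label{credit}
For any full plan $\cP$ and any $0\le a\le1$,
\[ F^*_\opt(\chi)\ge h+\sum_{\text{\rm entries}}\text{\rm credit}. \]
\end{prop}

\begin{proof}
Let $\cQ$ be as in Lemma \ref{tidy}. An \emph{outing} is one stay of an object in the pile of $\cQ$. It begins at a list search of $\cQ$, and ends at the search after which the object is put back. We divide up $F(\cQ)$ as follows. Each outing has an \emph{opening share} $(1-a)K$ and a \emph{closing share} $aK$. Each pile search $t$ of $\cQ$ has $|\cQ_t|+1$ \emph{tokens} worth $1$ each, namely a token $(t,Z)$ for each $Z\in\cQ_t$, and a spare. We will pay for the right hand side from these, spending nothing twice.

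Consider the entry of an object $X$ at time $t_X$ in a cycle $I$.

If $X\notin\cQ_{t_X}$, pay the first term of its credit with the opening share of the outing that begins at $t_X$. Otherwise call $X$ \emph{early} in $I$. Then $X$ lies in the pile of $\cQ$ from the start of $I$ until $t_X$, and we let each of the $s$ rummages in $I$ before $t_X$ owe $1$.

If some outing of $X$ ends in $I$, pay the second term with the closing share of the first such outing. Otherwise call $X$ \emph{late} in $I$. Then $X$ lies in the pile of $\cQ$ from just after $t_X$ until beyond the end of $I$, and we let each of the $w$ rummages in $I$ after $t_X$ owe $1$. No object is late in the last cycle.

Counting the term $h$ as well, a rummage $t\in I$ now owes $|D_t|+1$. Here $D_t\subseteq\cQ_t$ consists of the early objects with $t_X>t$ and the late objects with $t_X<t$. Put $Y=\chi_t$. If $Y\in\cQ_t$, pay the debt with the tokens of search $t$.

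Suppose instead that an outing of $Y$ begins at $t$. As $t$ is a rummage, $Y$ was used earlier in $I$, so an earlier outing of $Y$ ended in $I$. In particular $Y$ is not late. If the new outing also ends in $I$, then neither of its shares has been spent. They cover the debt, since $K\ge|\cQ_t|+1$.

It remains to treat the case where the new outing lasts beyond $I$. We pay one token for each $X\in D_t\cup\{Y\}$.
\begin{itemize}
\item[(i)] If $X\in D_t$ and $t_X>t$, use $(t_X,Y)$. This token exists because $X,Y\in\cQ_{t_X}$.
\item[(ii)] Otherwise $X$ is late or $X=Y$. Let $t'$ be the first time after $I$ at which $X$ or $Y$ is used. By Lemma \ref{tidy}, $t'$ exists and $X,Y\in\cQ_{t'}$. Use the token $(t',Z)$ with $\{\chi_{t'},Z\}=\{X,Y\}$.
\end{itemize}
The times $t_X$ and $t'$ are entries, so these tokens were not spent above.

Finally, such a token $(t',Z)$ determines the debt it pays. It is of type (i) exactly when $Z$ has been used earlier in the cycle containing $t'$. In that case $I$ is this cycle, $X=\chi_{t'}$ and $Y=Z$. For type (ii), $I$ is the cycle containing the preceding use of $\chi_{t'}$, and $Y$ is the only member of $\{\chi_{t'},Z\}$ that is not late in $I$; this also determines $X$. In both cases $t$ is the beginning of the last outing of $Y$ to begin in $I$.
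\end{proof}

Comparing with \eqref{cost}, we obtain the following criterion for any $r\ge1$:
\begin{equation}\label{criterion}
\sum(K+w)\le r\sum\text{credit}\ \text{ in each cycle}\quad\Longrightarrow\quad F(\cP)\le rF^*_\opt(\chi).
\end{equation}

\subsection{Two simple rules}\hfill

\begin{proof}[Proof of Proposition \ref{size}]
If $m$ objects are used in rotation, $R$ pays $K$ per search, while never cleaning up eventually costs $m+1$ per search. So $r(R)\ge K/(m+1)$.

For $m\ge2$, use $m-1$ objects once each and then keep using the last one. Now $R$ eventually pays $m$ per search, while a plan that cleans up once pays $2$. So $r(R)\ge m/2$, which is trivially true for $m=1$ too. Multiplying the two bounds gives $r(R)^2\ge K/4=b(n)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{golden}]
Take $a=1/\phi$, so $1-a=1/\phi^2$. Consider an entry with credit $c$, and put $w'=\min\{w,K/\phi\}$. Since $w\le\lceil K/\phi\rceil$, we have $K+w\le(1+\frac1K)(K+w')$. By \eqref{criterion} it suffices to show that $K+w'\le\phi^2c$.

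If $s\ge K/\phi^2$, then $c\ge K/\phi^2+w'$ and we are done. Otherwise $c\ge K/\phi$, because either $s+w=\lceil K/\phi\rceil$ or we are in the last cycle. Then $\phi^2c\ge\phi K=K+K/\phi\ge K+w'$.
\end{proof}

\section{An upper bound}\label{upper}

The last proof made every entry pay for itself, but \eqref{criterion} only asks this of each cycle. So it is natural to clean up as soon as the cycle has earned enough credit. To see that such a moment comes, we will test a random time. (The passage from a randomized strategy to a deterministic one is in the spirit of \cite{BBKTW}.)

In this section $x$ and $\kappa$ are given by \eqref{Delta} with $r=\rho$. Define $\theta>0$ and $a>x$ by
\[ e^{-\theta x}=\kappa,\qquad e^{\theta(a-x)}=1+x. \]
Numerically $x\approx0.632$, $\theta\approx4.73$ and $a\approx0.736$. Put
\[ g(\sigma)=(\rho-1)\Big(\sigma-\frac{1-e^{-\theta\sigma}}\theta\Big). \]
For $\sigma\ge0$ this is increasing, and $0\le g(\sigma)\le\rho\sigma$. We have
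\[ g(x)=1-\frac{1-\kappa}{\theta x},\qquad \rho(1-a)=1-\kappa-\frac{(1+x)\log(1+x)}{\theta x}. \]
The difference of these is $\Delta(\rho)/(\theta x)=0$, so
\begin{equation}\label{gx}
g(x)=\rho(1-a).
\end{equation}
In particular $a<1$.

\begin{prop}\label{ub}
Let $\rho'=(1+\frac1K)\rho$. Let $R$ be the rule that cleans up after a search exactly when it is a rummage and
\begin{equation}\label{test}
\sum(K+w)\le\rho'\sum c_a(s,w).
\end{equation}
Here the sums are over the entries of the current cycle, and $w$ counts the rummages since the entry. Then $F_R(\chi)\le\rho'F^*_\opt(\chi)$ for all $n$ and $\chi$.
\end{prop}

The random time is supplied by the following lemma.

\begin{lemma}\label{clock}
Let $\tau-x$ be exponentially distributed with mean $1/\theta$. For every $\sigma\ge0$,
\[ E\big[\,1+\tau-\sigma-\rho\min\{\tau-\sigma,a\}\ \big|\ \tau>\sigma\,\big]\le\rho\min\{\sigma,1-a\}. \]
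\end{lemma}

\begin{proof}
First let $\sigma\le x$, so that $\tau>\sigma$ almost surely. Then $E[\tau-\sigma]=x-\sigma+1/\theta$ and
\[ E[\min\{\tau-\sigma,a\}]=x-\sigma+\frac{1-e^{-\theta(a-x+\sigma)}}\theta. \]
Since $(\rho-1)x=1$ and $\rho e^{-\theta(a-x)}=\rho-1$, the left hand side equals $g(\sigma)$. For $\sigma>x$ it equals $g(x)$, as the exponential distribution is memoryless. In both cases it is at most $\rho\sigma$ and at most $g(x)$. Now use \eqref{gx}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{ub}]
A cycle ended by the test \eqref{test} satisfies the hypothesis of \eqref{criterion} with $r=\rho'$. So we need only consider a last cycle in which the test never succeeds. Say it has $T_0\ge0$ rummages. For integers $T\ge1$, put
\[ V(T)=\sum_{s<T}\big[K+T-s-\rho'c_a(s,T-s)\big], \]
summing over the entries of this cycle that have $s<T$. The failure of the test says that $V(T)>0$ for $1\le T\le T_0$.

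Now take $T=\lceil K\tau\rceil$, and for a given entry write $s=K\sigma$. Then $s<T$ if and only if $\tau>\sigma$. In that case $K(\tau-\sigma)\le T-s\le K(\tau-\sigma)+1$, so the entry contributes at most
\[ (K+1)\big[1+\tau-\sigma-\rho\min\{\sigma,1-a\}-\rho\min\{\tau-\sigma,a\}\big] \]
to $V(T)$. By Lemma \ref{clock}, $E[V(\lceil K\tau\rceil)]\le0$.

Hence $V(T)\le0$ for some $T$, and necessarily $T>T_0$. For this $T$ every entry of the cycle occurs in $V(T)$, and so
\[ \sum(K+w)\le\sum(K+T-s)\le\rho'\sum c_a(s,\infty). \]
The last sum is the total credit of the cycle.
\end{proof}

\section{A lower bound}\label{lower}

\begin{prop}\label{lb}
We have $\liminf_{n\to\infty}r_\opt(n)\ge\rho$.
\end{prop}

Throughout this section we fix $r$ with $2<r<\rho$, and take $x$ and $\kappa$ as in \eqref{Delta}. Thus $\Delta(r)>0$.

We construct the searches as an adversary would. First we make the rule take out many objects. Then we use a single object over and over, adding new objects just fast enough that there is never a good moment to clean. When the rule does clean up, we ask again for the objects it took out recently.

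\subsection{A continuous problem}\hfill

Think of $t$ as the number of rummages in units of $K$, and of $m(t)$ as the factor by which the pile has grown. The next lemma gives the right rate of growth.

\begin{lemma}\label{profile}
For each $0\le a\le1$ there is a bounded, nondecreasing, Lipschitz function $m$ on $[0,\infty)$ with $m(0)=1$ such that, setting $m(t)=0$ for $t<0$,
\begin{equation}\label{cont}
m(t)+\int_0^tm\ \ge\ r\Big[(1-a)(m(t)-1)+\int_{t-a}^tm\Big]\qquad\text{for all }t\ge0.
\end{equation}
\end{lemma}

We will use Landau's theorem \cite[Chapter II, Theorem 5b]{W}: if the Laplace transform of a nonnegative function has finite abscissa of convergence $z_0$, then it does not continue analytically to a neighborhood of $z_0$. Applying it to rule out positive solutions of a delay equation is a standard device in oscillation theory (see \cite{GL}).

\begin{proof}
If $a\le x$, take $m=1$ on $[0,\infty)$. This works because $1+t-r\min\{t,a\}\ge1-(r-1)a\ge0$.

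Assume $a>x$, and let $G(t)$ be the left side of \eqref{cont} minus the right side. Then $G(0)=1$, and almost everywhere
\[ G'=\eta m'-D,\qquad\text{where}\quad \eta=1-r(1-a),\quad D(t)=(r-1)m(t)-rm(t-a). \]
Note that $\eta>1-r+rx=\kappa>0$. Put $m=1$ on $[0,x]$, so that $G(t)=1-(r-1)t$ there and $G(x)=0$. Extend $m$ continuously to $t>x$ by solving
\begin{equation}\label{dde}
\eta m'(t)=D(t).
\end{equation}
This is a linear ordinary differential equation on each successive interval of length $a$, and it keeps $G$ equal to $0$.

Suppose $D(t)\le0$ for some $t\ge x$. As $D$ is right continuous, there is a least such $t$, say $t_1$, and $m$ is nondecreasing up to $t_1$. Redefine $m$ to be constant from $t_1$ on. Then $D$ is nonincreasing after $t_1$, so $G'=-D\ge0$ there, and the lemma follows.

It remains to show that $D$ cannot be positive on all of $[x,\infty)$. If it were, then $0<m'\le(r-1)m/\eta$ and $m(t)>(1+x)m(t-a)$ for $t>x$. So $m$ would grow at most and at least exponentially, and
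\[ M(z)=\int_0^\infty e^{-zt}m'(t)\,dt \]
would have abscissa of convergence $z_0\in(0,\infty)$. For almost all $t>0$ we have $\eta m'=D-(r-1)\mathbf 1_{[0,x]}$, and the transform of $m$ is $(1+M)/z$. Taking transforms therefore gives $pM=q$ for $\operatorname{Re}z>z_0$, where
\[ p(z)=\eta z-(r-1)+re^{-az},\qquad q(z)=(r-1)e^{-xz}-re^{-az}. \]

We claim that for real $z>0$,
\begin{equation}\label{pq}
q(z)\ge0\quad\Longrightarrow\quad p(z)>0.
\end{equation}
Put $u=xz$ and $v=az$. Then $q(z)\ge0$ means that $v\ge u+\log(1+x)$. Since $v+e^{-v}$ is increasing for $v\ge0$,
\begin{align*}
x\,p(z)&=-\frac ux-1+(1+x)(v+e^{-v})\\
&\ge\kappa u+e^{-u}-1+(1+x)\log(1+x).
\end{align*}
The minimum of $\kappa u+e^{-u}$ is $\kappa-\kappa\log\kappa$. So $x\,p(z)\ge\Delta(r)>0$, which proves \eqref{pq}.

By Landau's theorem $q/p$ is not analytic at $z_0$, so $p(z_0)=0$. Then $q(z_0)<0$ by \eqref{pq}. As $a>x$, the function $q$ is positive for large $z$, so it vanishes at some $z_1>z_0$. But $p(z_1)>0$ by \eqref{pq}, and $M(z_1)>0$. This contradicts $pM=q$.
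\end{proof}

\subsection{The adversary}\hfill

A cycle in which the pile grows a great deal may be expensive for the competitor as well, and no single value of $a$ accounts for this correctly at both the beginning and the end of the sequence. We therefore let $a$ drift slowly from $1$ to $0$.

\begin{proof}[Proof of Proposition \ref{lb}]
Fix an integer $J\ge5$. For $0\le j\le J$ put $a_j=1-j/J$, and let $m_j$ be given by Lemma \ref{profile} for $a=a_j$. Let $C\ge1$ bound the values and the Lipschitz constants of all the $m_j$. Put $N_0=J^2C^{J+1}$, and take $n$ so large that
\[ n\ge N_0,\qquad K\ge J(N_0+1). \]

Let $R$ be any rule. We play a \emph{game} consisting of rounds $j=0,1,\dots$. Round $j$ starts with the pile of $R$ empty and with a set $O_j$ of $k_j\ge J$ objects, where $k_0=J^2$.
\begin{enumerate}
\item Keep asking for an object of $O_j$ that is not in the pile, until some search makes the pile equal to $O_j$. (The rule may clean up in the meantime.)
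\item From then until $R$ next cleans up, do the following. Let $i$ be the number of rummages so far in the round. If the pile has fewer than $\lfloor k_jm_j(i/K)\rfloor$ objects, ask for a \emph{new} object, meaning one outside the pile. Otherwise repeat the previous search.
\item This cleanup ends the round. Let $O_{j+1}$ consist of the objects just put back whose entries have $w<a_jK$. If $k_{j+1}=|O_{j+1}|<J$, the game ends.
\end{enumerate}
Since $a_J=0$, there is no round after round $J$. Also $k_j\le J^2C^j$, so no pile has more than $N_0$ objects.

Suppose some round never ends. If it stays in step (1), then $R$ pays $K$ per search, where at most $N_0+1\le K/J$ is eventually enough. If it stays in step (2), then eventually one object is used forever, and $R$ pays at least $J+1$ per search where $2$ is enough. Either way $r(R)\ge3>\rho$. So we may assume that all rounds end. Let $A_j$ be the cost of round $j$ to $R$, and let $A=\sum_jA_j$.

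\medskip\noindent
\emph{The cost to the rule.} Fix a round and drop the index $j$ from $a_j$, $k_j$ and $m_j$. Say its last cycle has $T$ rummages and $\nu$ new objects. Let $N(t)$ be the number of entries of this cycle with $s\le t$. Then $N(i)=\lfloor km(i/K)\rfloor$ for integers $0\le i<T$, and $k\le N(T)\le km(T/K)$. As $kC\le K$, the function $km(t/K)$ is $1$-Lipschitz on $[0,\infty)$. Hence for $0\le t\le T$,
\[ \Big(1-\frac2J\Big)km(t/K)\le km(t/K)-2\le N(t)\le km(t/K). \]
Summing over the entries of this cycle, we have
\[ A_j\ge\sum(K+w)=KN(T)+\int_0^TN. \]
Also put
\[ B_j=(1-a)K\nu+\sum\min\{w,aK\}=(1-a)K\big(N(T)-k\big)+\int_{T-aK}^TN. \]
Use the lower bound for $N$ in the first expression and the upper bound in the second. Then \eqref{cont} at $t=T/K$ gives
\begin{equation}\label{AB}
A_j\ge\Big(1-\frac2J\Big)rB_j.
\end{equation}

\medskip\noindent
\emph{The cost in hindsight.} We build a full plan $\cQ$ whose pile is $O_j$ at the start of each round $j\ge1$.

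If $T<a_jK$, then $O_{j+1}$ contains every object used in round $j$, and $\cQ$ does not clean up during the round. Otherwise $O_{j+1}$ is a final segment, possibly empty, of the new objects. In this case $\cQ$ cleans up at the end of step (1), and again just before each new object, up to and including the first member of $O_{j+1}$. It also cleans up when the game ends.

In step (1), apart from $Kk_0$ for the first uses in round $0$, the plan $\cQ$ pays at most $K/J$ per search while $R$ pays $K$. This contributes at most $A_j/J$.

In step (2), the new objects cost $K\nu$. At most one repeated search is a list search for $\cQ$, namely the one directly after step (1). At any other repeated search, the pile of $\cQ$ is either a single object or the part of $O_{j+1}$ taken out so far. So the repeated searches cost at most $K+2T+\sum_{O_{j+1}}w$. Here $K+2T\le2A_j/J$, because $A_j\ge k_j(K+T)$.

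The $k_j+\nu-k_{j+1}$ entries outside $O_{j+1}$ have $w\ge a_jK$, so the definition of $B_j$ gives
\[ K\nu+\sum_{O_{j+1}}w=B_j+a_jK(k_{j+1}-k_j). \]
If $d$ is the last round, it follows that the game costs $\cQ$ at most
\[ \sum_{j=0}^dB_j+\frac{3A}J+K\Big[k_0+\sum_{j=0}^da_j(k_{j+1}-k_j)\Big]. \]
Since $a_0=1$ and $k_{d+1}<J=k_0/J$, summation by parts shows that the bracket equals
\[ \frac1J\sum_{j=1}^dk_j+a_dk_{d+1}\le\frac1J\sum_{j=0}^dk_j. \]
Finally $Kk_j\le A_j$. With \eqref{AB}, we find that the game costs $\cQ$ at most
\[ \Big(\frac1{(1-2/J)r}+\frac4J\Big)A. \]

Both piles are empty when the game ends, so we may play it again as often as we like. Hence $r(R)$ is at least the reciprocal of the factor in parentheses, for every rule $R$ and all large $n$. Now let $J\to\infty$ and then $r\to\rho$.
\end{proof}

Together with Proposition \ref{ub}, this proves Theorem \ref{mainthm}.

\subsection*{Remarks}\hfill

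\begin{rmk}
The limit of $r_\opt(n)$ is also $\rho$ for complete memory and unnumbered shelves (model $\mathcal M_3$ of \cite{MS}). There a cycle with $k$ entries spends $2\sum_{j<k}\log_2(n-j)+O(k)$ steps on list searches and cleanup. The average of $\log_2(n-j)$ over $j<k$ lies between $\frac1n\log_2n!$ and $\log_2n$, so this is $k(2b(n)+O(1))$. Hence the costs of any full plan in the two models agree up to a factor $1+O(1/\log n)$.
\end{rmk}

\begin{rmk}
The same constant appears in rental caching \cite{KY} with unlimited space and arbitrarily many files. Say a miss costs $K$, and after each request every cached file pays rent $1$. If the only eviction allowed is to empty the cache, then the best deterministic ratio tends to $\rho$ as $K\to\infty$. For the upper bound, treat each rent collection as a rummage and omit $h$; the debts in Proposition \ref{credit} are then paid directly by the competitor's rent. For the lower bound, use the same game. The lower bounds on $A_j$ still hold, and $\cQ$ pays at most $N_0\le K/J$ more for each miss of $R$.
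\end{rmk}

\begin{rmk}
We have not determined the best ratio for randomized rules, or for the models of \cite{MS} without memory.
\end{rmk}

\section{Unknown distributions}\label{iid}

We now prove Theorem \ref{iidthm}. Each cleanup forces you to fetch your favorite objects again, while waiting lets the others accumulate. The period $\sqrt2K$ balances these two losses, as in the classical lot size formula \cite{H}.

\begin{proof}[Proof of Theorem \ref{iidthm}(1)]
Let $R_0$ be the rule that cleans up only after searches $L,2L,\dots$, and consider one block of $L$ searches between these cleanups. Every search costs $R$ at most $K$. The two rules agree until the first extra cleanup of $R$, and every later search in the block costs $R_0$ at least $K$. So on each search $R$ pays at most $K$, and at most what $R_0$ pays.

Let $Q$ attain the minimum $f=f_\opt(\mu)$, and put $j=|Q|+1$ and $\epsilon=1-\mu(Q)$. Thus $f=\epsilon K+(1-\epsilon)j$. We may assume $j\le K$, as otherwise the empty set does at least as well.

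Let $Y_i$ be the number of searches outside $Q$ among the first $i-1$ of the block. It has mean $\epsilon(i-1)$ and is independent of search $i$. If search $i$ lies in $Q$, it costs at most $j+Y_i$, plus $K-j$ if it is the first use of that object in the block. So the expected cost per search is at most
\[ f+\epsilon(1-\epsilon)\frac{L-1}2+\frac{j(K-j)}L\ \le\ f+\frac1{\sqrt2}\Big[\epsilon(1-\epsilon)K+j-\frac{j^2}K\Big]. \]
The bracket is at most $f$, since the difference is $\epsilon^2K-\epsilon j+j^2/K\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iidthm}(2)]
Put $k=\lfloor K^{1/3}\rfloor$ and $\epsilon=k/K$. Let $\mu_n$ spread mass $1-\epsilon$ evenly over $k$ \emph{favorites}, and mass $\epsilon$ evenly over the other objects. Taking $Q$ to be the set of favorites gives $f_\opt(\mu_n)\le2k+1$.

Fix $U\ge1$ and cut $\chi$ into blocks of $\lfloor UK\rfloor$ searches. Call a block \emph{typical} if
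\begin{itemize}
\item[(i)] any $\lceil K/(4k)\rceil$ consecutive searches in it include all the favorites;
\item[(ii)] for each $i$, the number of non-favorites among its first $i$ searches is within $k^{2/3}$ of $\epsilon i$;
\item[(iii)] no non-favorite occurs in it twice.
\end{itemize}
These fail with probability at most $UKk\,e^{-(1-\epsilon)K/(4k^2)}$, $Uk^{-1/3}$ and $(Uk)^2/(n-k)$ respectively. The first and third bounds are union bounds, and the second is Kolmogorov's inequality. So a block is typical with probability $1-o(1)$ as $n\to\infty$.

Take any full plan, and cut a typical block into pieces at its cleanups. Consider a piece with $uK$ searches. For $1/(4k)\le v\le u$, its first $vK$ searches involve $k(1+v+o(1))$ distinct objects, uniformly. All but $O(k)$ of its searches repeat an object used earlier in the piece. Each of these is a pile search, and costs at least the number of distinct objects so far. So the pile searches of the piece cost at least
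\[ kK\big(u+u^2/2-o(1)\big). \]
For the first piece we simply use $u+u^2/2\ge(2+\sqrt2)u-3$.

Every other piece starts with an empty pile. If $u\ge1/4$, adding its list searches gives a cost of at least
\[ kK\big(1+2u+u^2/2-o(1)\big)\ge kK\big((2+\sqrt2)u-o(1)\big), \]
and there are at most $4U$ such pieces. If $u<1/4$, the piece costs at least $4ukK$. Indeed it costs at least $K$, and by (i) it costs at least $kK$ when $u\ge1/(4k)$.

Thus a typical block costs any full plan at least $k(2+\sqrt2-3/U-o(1))$ per search. Divide by $2k+1$, and let $n\to\infty$ and then $U\to\infty$.
\end{proof}

\appendix
\section{Notation guide}\label{app}

\subsubsection*{Section \ref{problem}}\hfill

\begin{tabular}{ll}
$\chi$, $\ell$ & the sequence of searches and its length\\
$\cP_t$, $\cQ_t$ & the pile of a plan just before search $t$\\
$K=4b(n)$ & the cost of taking an object out and putting it back\\
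$F_R(\chi)$ & the cost of the rule $R$\\
$F_\opt(\chi)$, $F^*_\opt(\chi)$ & the least cost of a full plan, and of any plan\\
$r(R)$, $r_\opt(n)$ & the competitive ratio of $R$, and its infimum over rules
\end{tabular}

\subsubsection*{Section \ref{overview}}\hfill

\begin{tabular}{ll}
$x$, $\kappa$, $\Delta$ & the functions of $r$ in \eqref{Delta}\\
$\rho$, $\phi$ & the zero of $\Delta$, and the golden ratio\\
$f_\opt(\mu)$ & the best cost per search with partial cleanups when $\mu$ is known
\end{tabular}

\subsubsection*{Section \ref{cycles}}\hfill

\begin{tabular}{ll}
$h$ & the total number of rummages\\
$s$, $w$ & the numbers of rummages in a cycle before and after an entry\\
$c_a(s,w)$ & the credit function
\end{tabular}

\end{document}
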